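# Depth Limits of In-Context Empirical Bayes: Two Stages Are Exponentially Slower Than One

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smart et al. proposed that attention denoises a corrupted context in two stages. Self-attention first moves the tokens toward the clean prior, and a long-range skip connection then queries them for a posterior mean. They proved consistency for Gaussian priors. We determine how far this can be improved by untying parameters across depth and adding heads. With $L$ layers, the best worst-case error over Gaussian priors is $(3c_*+o(1))/L$, for an explicit $c_*\approx0.208$. Order $1/L$ is unavoidable for every anisotropic Gaussian prior, even if the network is tuned to it. The obstacle is the recovery of the prior. If the second stage and the skip connection are deleted, the optimal error becomes $e^{-\Theta(L)}$. In continuous depth, one head with inverse temperature $e^t/\sigma^2$ carries each token to its exact posterior mean at the optimal rate. With $N$ tokens, this flow needs no stopping rule and has excess risk polynomially small in $N$. The known two-stage guarantees for anisotropic priors are logarithmic.

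## 1 Introduction

A Gaussian attention head is a kernel average, and so a posterior mean under the empirical law of its context [3]. When the context is itself noisy, this is the wrong prior. Smart, Ganguly, Metya, Morozov and Sengupta [1] correct it with depth. Their Stage 1 runs self-attention as an approximate backward heat flow. Their Stage 2 attends from the original tokens to the refined ones. They verify convergence to the Bayes denoiser for Gaussian priors. They leave the optimal depth open, and suggest depth-dependent parameters and heads with distinct scales as extensions.

Ganguly and Sengupta [2] have since made the Gaussian theory quantitative. For anisotropic priors, their excess-risk bound is at best of order $(\log N)^{-2}$. They prove matching lower bounds over stopping rules at a constant inverse temperature $\beta\le c\log N$.

We ask what the best choice of all the parameters can achieve. With infinite context, the optimal worst-case errors over Gaussian priors are as follows.

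| | $L$ layers | flow of duration $T$ |
|---|---|---|
| Stage 1, then Stage 2 | $(3c_*+o(1))/L$ | $(2c_*+o(1))/T$ |
| Stage 1 alone | between $2^{-L}/10$ and $4(2/3)^L$ | between $e^{-T/2}/10$ and $e^{-T/2}$ |

This paper makes three contributions.

1. **A sharp depth barrier.** No schedule and no number of heads makes the two-stage architecture better than first order. We find the optimal constant and a schedule attaining it (Theorem 4.1).
2. **An exponentially faster example.** The same layers, with no readout, reach accuracy $\varepsilon$ at depth $\Theta(\log(1/\varepsilon))$ (Proposition 3.1 and Theorem 4.2).
3. **A separation at finite context.** We prove that the attention drift is $W_1$-Lipschitz at every Gaussian law, with a constant depending only on the dimension. This transfers both results to $N$ tokens (Theorem 5.1).

## 2 Problem formulation and background

**Denoising task.** We observe $\tilde x_i=x_i+\sigma Z_i\in\mathbb R^d$ for $i\le N$, with independent $x_i\sim P_0$ and $Z_i\sim\mathcal N(0,I)$. The prior $P_0$ is Gaussian, with unknown mean and covariance $\Sigma_0\succeq0$. The procedures below commute with translations, and rescaling the tokens only rescales $\beta$. We therefore take the mean to be zero and $\sigma=1$. For a law $\mu$, put
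$$X_\beta[\mu](z)=\frac{\int(y-z)e^{-\beta|y-z|^2/2}\mu(dy)}{\int e^{-\beta|y-z|^2/2}\mu(dy)},\qquad m_\mu(z)=z+X_1[\mu](z).$$
The Bayes denoiser is $m_{P_0}(z)=\Sigma_0(I+\Sigma_0)^{-1}z$.

**Architectures.** Start from $z_i=\tilde x_i$, and let $\mu$ be the current empirical law of the $z_i$. A *layer* is an update
$$z_i\leftarrow z_i+\sum_k\eta_kX_{\beta_k}[\mu](z_i),\qquad \eta_k,\beta_k>0,\qquad \eta:=\sum_k\eta_k\le1,$$
with finitely many heads $k$. Its outputs lie in the convex hull of its inputs. Different layers may have different parameters. A *flow* is $\dot z_i=X_{\beta(t)}[\mu_t](z_i)$, with $\beta(t)>0$ piecewise continuous.

The *two-stage* estimator returns $m_{\mu_{\rm end}}(\tilde x_i)$. The *one-stage* estimator returns the final $z_i$. Algorithms 1 and 2 of [1] are two-stage estimators with one head and constant parameters.

**Infinite context.** Write $h=1/\beta$. Completing the square gives $X_\beta[\mathcal N(0,\Gamma)](z)=-h(\Gamma+hI)^{-1}z$. A layer therefore multiplies an eigendirection of variance $\lambda$ by
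$$r(\lambda)=1-\sum_k\frac{\eta_kh_k}{\lambda+h_k}=\int\frac{\lambda}{\lambda+h}\,\alpha(dh),\qquad \alpha=(1-\eta)\delta_0+\sum_k\eta_k\delta_{h_k}.\tag{1}$$
Under a flow, the standard deviation $\xi=\sqrt\lambda$ obeys $\dot\xi=-\xi h/(\xi^2+h)$.

Let $R(\lambda)$ be the total multiplier of the network for input variance $\lambda$. Let $g(\lambda)=\lambda R(\lambda)^2$ be the output variance. A prior eigenvalue $s\ge0$ enters as $\lambda=1+s$, and the two estimators have errors
$$e_1(s)=R(1+s)-\frac s{1+s},\qquad e_2(s)=\frac{g(1+s)}{1+g(1+s)}-\frac s{1+s}.$$
The uniform error on $\{|z|\le M\}$, which is the criterion in [1], is $M\max|e_j(s)|$ over the spectrum of $\Sigma_0$. Define
$$\mathcal E_j(L)=\inf\ \sup_{s\ge0}|e_j(s)|,$$
where the infimum is over networks with at most $L$ layers. Define $\mathcal E_j^{\rm flow}(T)$ likewise, over flows of duration at most $T$. Appendix F justifies the passage to infinite context.

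## 3 Annealed attention computes the posterior mean

We begin with an example that needs neither Stage 2 nor a skip connection.

**Proposition 3.1 (Annealed flow).** *The flow with $\beta(t)=e^t$ satisfies $0<e_1(s)\le e^{-t/2}$ at time $t$, for every $s\ge0$.*

*Proof.* With $h=e^{-t}$,
$$\frac d{dt}\Big(\xi-\frac h\xi\Big)=\dot\xi\,\frac{\xi^2+h}{\xi^2}+\frac h\xi=0 .$$
Thus $\xi_t-h_t/\xi_t=\xi_0-1/\xi_0\ge0$, and in particular $\xi_t\ge\sqrt{h_t}$. It follows that
$$e_1(s)=\frac{\xi_t-\xi_0+1/\xi_0}{\xi_0}=\frac{h_t}{\xi_t\xi_0}\le\sqrt{h_t}.\qquad\square$$

For a token, the conserved quantity is $z-h_t\Gamma_t^{-1}z$, where $\Gamma_t$ is the current covariance. This is Tweedie's estimate at noise level $h_t$. It equals the Bayes estimate at $t=0$, and the token converges to it as $h_t\to0$.

## 4 Optimal depth with and without Stage 2

For $0\le s<s'$, put
$$c(s,s')=\frac{(s'-s)\Big(\operatorname{artanh}\sqrt{\tfrac{1+s}{1+s'}}-\operatorname{artanh}\sqrt{\tfrac s{s'}}\Big)^2}{(1+s)^2+(1+s')^2}>0,$$
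and
$$c_*=\max_{s>0}c(0,s)=\max_{s>0}\frac{s\operatorname{arsinh}^2(s^{-1/2})}{1+(1+s)^2}\approx0.208 .$$

**Theorem 4.1 (Two-stage depth barrier).**

1. *For fixed $0\le s<s'$, with the infimum over networks of at most $L$ layers,*
$$\liminf_{L\to\infty}\ L\cdot\inf\max\{|e_2(s)|,|e_2(s')|\}\ \ge\ 3c(s,s').$$
*For flows, the same holds with $T$ and $2c(s,s')$.*
2. *We have $L\,\mathcal E_2(L)\to3c_*$ and $T\,\mathcal E_2^{\rm flow}(T)\to2c_*$. One head per layer suffices.*
3. *If Stage 2 may use any inverse temperature $\beta_c>0$, the worst error over $s\in[1,4]$ with $L$ layers is still at least $c/L$, for an absolute $c>0$.*

The proof is in Appendices A and B. Deconvolution preserves the gaps between covariance eigenvalues. Every layer shrinks those gaps, by an amount at least quadratic in the progress it makes.

The calibration of [1] uses constant $\beta$ and $T=\beta/2$. At $s=0$, its output variance solves $g+\beta^{-1}\log g=0$, so its error is asymptotic to $(\log T)/(2T)$. The best schedule removes this logarithm and leaves the order $1/T$.

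**Theorem 4.2 (One-stage depth).**

1. *For $T\ge0$, we have $e^{-T/2}/10\le\mathcal E_1^{\rm flow}(T)\le e^{-T/2}$.*
2. *For $L\ge1$, we have $2^{-L}/10\le\mathcal E_1(L)\le4(2/3)^L$. The upper bound uses $L-1$ single-head layers with $\eta=1$ and $\beta_\ell=3(16/9)^\ell$, followed by one layer with $O(L^2)$ heads.*
3. *There is an absolute $C_0$ with the following property. For $n\ge2$ and $L\ge n^{C_0}$, some network of $L$ single-head layers, with steps $\eta\le3/4$, satisfies $|e_1(s)|\le e^3(1+s)^{-n-1}$ for all $s\ge0$.*

The proof is in Appendices C–E. Part 3 shows that a separation persists with one head per layer. For every nondegenerate Gaussian prior, its error decays faster than any power of $L$. None of the constructions uses knowledge of the prior.

## 5 Posterior-mean recovery at finite context

For an estimator $\hat x$ computed from the noisy tokens, the mean squared error exceeds the Bayes risk by
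$$\mathcal R_N=\mathbb E\,\frac1N\sum_i|\hat x_i-m_{P_0}(\tilde x_i)|^2 .$$

**Theorem 5.1 (Finite-context separation).** *There are $\kappa_d,\gamma_d>0$, depending only on $d$, such that the following hold for large $N$. The constants $c,C>0$ and the threshold on $N$ may depend on $\Sigma_0$.*

1. *Suppose $\Sigma_0$ is not a multiple of $I$. Every two-stage network with $1\le L\le\kappa_d\log N$ layers has $\mathcal R_N\ge c/L^2$. This holds even if its parameters depend on both the sample and $P_0$. The same holds for flows, with $T$ in place of $L$.*
2. *For every $\Sigma_0\succeq0$, the annealed flow has $\mathcal R_N\le CN^{-\gamma_d}$ at every time $t\in[\kappa_d\log N,\infty]$. So does the network of Theorem 4.2(2) with $L=\lfloor\kappa_d\log N\rfloor$.*

The proof is in Appendix F. It uses no truncation.

## 6 Related work

**Attention as empirical Bayes.** The closest results are those of [1] and [2]. At constant $\beta$, the lower bounds of [2] on excess risk are of order $\beta^{-2}$ for nondegenerate anisotropic priors and $\beta^{-2}\log^2\beta$ for priors of intermediate rank. Anisotropy was thus already known to be the difficulty. Theorem 4.1 covers all schedules and all numbers of heads, and gives the exact minimax constant. Rosu et al. [4] use depth-dependent scales to implement score-based denoising steps.

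**Stability of the attention drift.** Lemma E.18 of [1] is a log-Lipschitz estimate around a Gaussian law. The Gaussian joint limit in [2, Theorem 1.4] assumes $\sup\beta\le c\log N$, whereas our schedules reach $\beta=N^c$. Our Lemma F.1 removes the logarithm and is uniform in $\beta$ and in the covariance. Its first step, cancelling the softmax denominator cube by cube, is the device of [2, Lemma 3.1].

**Gaussian dynamics.** The single-head form of (1) is due to Carreira-Perpiñán [5, 6]; see [7] for other attention variants. The connection with backward diffusion appears in [8, 9]. The choice between estimating a prior and estimating the denoiser directly is Efron's distinction between $g$- and $f$-modeling [10].

**Function theory.** The variance equation $\dot\lambda=-2h+2h^2/(\lambda+h)$ is a chordal Loewner equation, up to a translation and a time change. Proposition 3.1 was suggested by this observation and by the Koebe function [11]. Appendix D uses the classical Poisson-integral argument behind the representation of complete Bernstein functions [12].

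## 7 Discussion

For the priors on which the two-stage picture has been verified, it describes a consistent but slow use of depth. The cost comes from requiring the particles to represent the prior. Attention can compute the Gaussian posterior mean exponentially faster than it can compute the Gaussian prior.

### Limitations

**Priors.** The lower bounds apply to any class containing the relevant Gaussians, but the constructions are proved only for Gaussian priors. The skip connection may still be needed for other priors.

**Architecture.** The restriction $\eta\le1$ is essential. A single layer with $\eta=\beta\gg1$ is a kernel Tweedie estimator, and is not subject to these bounds. Likewise, a plug-in Wiener filter achieves a parametric rate. Our results measure the cost of the architecture of [1], rather than the statistical difficulty of the task. That paper takes $\eta<1$, which gives the same infima by continuity.

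**Remaining gaps.** We do not identify the base of the exponential in Theorem 4.2(2), or optimize $\gamma_d$. The finite-context lower bound is proved only up to depth $\kappa_d\log N$.

## Appendix A. Lower bounds for two stages

Follow two standard deviations $0<\xi<\xi'$ through the network. Their order is preserved because $r$ is increasing. Put
$$D=\xi'^2-\xi^2,\qquad\theta=\operatorname{artanh}(\xi/\xi').$$

**Lemma A.1 (Gap inequality).** *After $L$ layers, $\log(D_0/D_L)\ge3(\theta_0-\theta_L)^2/L$. After a flow of duration $T$, $\log(D_0/D_T)\ge2(\theta_0-\theta_T)^2/T$.*

*Proof.* Consider one layer. Let $q_k=h_k/(\xi^2+h_k)$ and $q_k'=h_k/(\xi'^2+h_k)$, and set
$$A=1-\sum_k\eta_kq_kq_k',\qquad B=\sum_k\eta_k\sqrt{q_kq_k'(1-q_k)(1-q_k')}.$$
Substitution in (1) gives $\xi_+=A\xi-B\xi'$ and $\xi_+'=A\xi'-B\xi$. Hence $\xi_+'\pm\xi_+=(A\mp B)(\xi'\pm\xi)$. With $t=\theta-\theta_+$, this says
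$$\tanh t=B/A,\qquad D_+/D=A^2/\cosh^2t .$$

Define $v\in(0,1)$ by $A=1-\eta v^2$. Since $(1-q)(1-q')\le(1-\sqrt{qq'})^2$, Cauchy–Schwarz gives $B\le\eta v(1-v)$. Therefore
$$\tanh t\le\frac{\eta v}{1+v}\le\frac{\eta v}{1+\eta v}\le\tanh(\eta v),$$
so $0\le t\le\eta v$. Using $2\log\cosh t\ge t^2-t^4/6$, we obtain
$$\log\frac D{D_+}\ge2\eta v^2+\eta^2v^4+t^2-\frac{t^4}6\ge3t^2 .$$
Sum over the layers and apply Cauchy–Schwarz.

For a flow, $-\dot D/D=2qq'$ and $\dot\theta^2=qq'(1-q)(1-q')\le qq'$. Integrate and apply Cauchy–Schwarz. $\square$

**Proof of Theorem 4.1(1).** Let $\varepsilon=\max\{|e_2(s)|,|e_2(s')|\}$. It suffices to consider sequences of networks with $L\to\infty$ and $L\varepsilon$ bounded. Then $|g(1+s)-s|\le(1+o(1))\varepsilon(1+s)^2$, and likewise at $s'$. Since $D_0=s'-s$,
$$\log\frac{D_0}{D_L}\le(1+o(1))\,\varepsilon\,\frac{(1+s)^2+(1+s')^2}{s'-s}.$$
Also $\theta_0=\operatorname{artanh}\sqrt{(1+s)/(1+s')}$ and $\theta_L\to\operatorname{artanh}\sqrt{s/s'}$. Lemma A.1 gives the claim. The proof for flows is identical. $\square$

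**Proof of Theorem 4.1(3).** For one layer, put $\phi(\lambda)=\lambda r(\lambda)^2$ and $p=\lambda/(\lambda+h)$. Write $\langle\cdot\rangle$ for integration against $\alpha$. Then $r=\langle p\rangle$ and $\lambda r'=\langle p(1-p)\rangle$. By Cauchy–Schwarz,
$$\lambda\phi''=4\langle p\rangle\langle p(1-p)^2\rangle+2\langle p(1-p)\rangle^2\ge6(\lambda r')^2 .$$
In terms of the logarithmic slope $a=\lambda\phi'/\phi=1+2\lambda r'/r\ge1$, this gives
$$\frac{\lambda\phi''}{\phi'}\ge\frac{3(a-1)^2}{2a}\ge\frac32\log^2a .$$
Logarithmic slopes multiply under composition and are at least one. The chain rule and Cauchy–Schwarz therefore yield
$$\frac{\lambda g''}{g'}\ge\frac3{2L}\log^2\frac{\lambda g'}g.\tag{2}$$
In particular, $g$ is convex.

The Stage 2 multiplier is now $\beta_cg/(1+\beta_cg)$. Suppose its error is at most a small $\varepsilon$ for $s\in[1,4]$. Then $\beta_cg(\lambda)=\lambda-1+O(\varepsilon)$ on $[2,5]$. Convexity gives $\beta_cg'=1+O(\varepsilon)$ on $[3,4]$, and so $\lambda g'/g\ge4/3-O(\varepsilon)$ there. Dividing (2) by $\lambda$ and integrating over $[3,4]$ gives $O(\varepsilon)\ge c/L$. $\square$

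## Appendix B. The optimal two-stage schedule

The lower bounds in Theorem 4.1(2) follow from part 1. We now prove the upper bounds.

Let $s_*$ attain the maximum defining $c_*$, and put $\theta_*=\operatorname{arsinh}(s_*^{-1/2})$. Define
$$E(s)=\frac{\theta_*}2\int_0^1\frac{\sqrt{\rho(\rho+s_*)}}{s+\rho}\,d\rho,\qquad\kappa=E(0)-c_* .$$

**Lemma B.1.** *For all $s\ge0$, $|E(s)-\kappa|\le c_*(1+s)^2$.*

*Proof.* Let $\Lambda(s)=s\operatorname{arsinh}^2(s^{-1/2})$. We have $\int_0^1(\rho(\rho+s))^{-1/2}d\rho=2\operatorname{arsinh}(s^{-1/2})$. Cauchy–Schwarz thus gives
$$E(0)-E(s)=\frac{\theta_*s}2\int_0^1\frac{\sqrt{\rho(\rho+s_*)}}{\rho(\rho+s)}\,d\rho\ge\Lambda(s),$$
with equality at $s_*$. Also $c_*(1+(1+s)^2)\ge\Lambda(s)$, with equality at $s_*$. These two majorants of $\Lambda$ therefore have the same tangent line at $s_*$. The first is concave and the second is convex, so
$$0\le E(0)-E(s)\le c_*(1+(1+s)^2).$$
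Subtracting from $c_*$ proves the lemma. $\square$

**The schedule.** Set $\rho_\ell=s_*\sinh^2(\bar\theta(1-\ell/L))$, where $\bar\theta$ is chosen so that $\rho_0=1+3\kappa/L$. Then $\bar\theta\to\theta_*$. For $0\le\ell<L$, use one head with $\eta=1$ and $h_\ell=(\rho_\ell-\rho_{\ell+1})/2$. By the mean value theorem,
$$h_\ell=\frac{\bar\theta}L\sqrt{\rho(\rho+s_*)}\quad\text{for some }\rho\in[\rho_{\ell+1},\rho_\ell].\tag{3}$$

Let $b_\ell=\lambda_\ell-\rho_\ell-s$. Then $b_0=-3\kappa/L$ and $b_L=g(1+s)-s$. From $\lambda_{\ell+1}=\lambda_\ell^3/(\lambda_\ell+h_\ell)^2$ we get
$$0\le b_{\ell+1}-b_\ell=\frac{h_\ell^2(3\lambda_\ell+2h_\ell)}{(\lambda_\ell+h_\ell)^2}\le\min\Big\{\frac{3h_\ell^2}{\lambda_\ell},\,2h_\ell\Big\}.\tag{4}$$
The estimates that follow are uniform in $s\ge0$. Let $m=L-\lceil L^{3/4}\rceil$.

For $\ell\le m$ we have $\rho_\ell\ge cL^{-1/2}$, and so $\lambda_\ell\ge\rho_\ell+b_0\ge\rho_\ell/2$. By (3) and (4), the increments are $O(L^{-2})$. Hence $b_\ell=O(1/L)$ and $\lambda_\ell=(1+o(1))(s+\rho_\ell)$. Moreover $h_\ell=o(\rho_\ell)$. Summing (4) gives a Riemann sum:
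$$Lb_m=-3\kappa+(1+o(1))\frac{3\bar\theta}2\int_{\rho_m}^{\rho_0}\frac{\sqrt{\rho(\rho+s_*)}}{s+\rho}\,d\rho=3(E(s)-\kappa)+o(1).$$

For $\ell\ge m$, each increment is at most $2h_\ell=O(L^{-5/4})$. Once $b_\ell\ge0$, we have $\lambda_\ell\ge\rho_\ell$ and the increments are $O(L^{-2})$. Thus
$$b_m\le b_L\le\max(b_m,0)+o(1/L).$$
Since $e_2(s)=b_L/((1+s)(1+s+b_L))$, Lemma B.1 gives $\sup_s|e_2(s)|\le(3c_*+o(1))/L$.

For a flow, take $\rho(t)=s_*\sinh^2(\bar\theta(1-t/T))$ with $\rho(0)=1+2\kappa/T$, and put $h=-\dot\rho/2$. Stop at time $T-1$, when $\rho=O(T^{-2})$. Equation (4) becomes $\dot b=2h^2/(\lambda+h)$. The same argument applies with $2$ in place of $3$. $\square$

## Appendix C. Lower bounds for one stage

Let $\Phi(\xi)=\xi R(\xi^2)$ be the map on standard deviations. In the notation of Appendix A, one layer has derivative
$$r+2\langle p(1-p)\rangle\le r(3-2r)\le\sqrt{2r}.$$
The last inequality is $t(3-t^2)\le2$ at $t=\sqrt{2r}$. Hence $\Phi'\le(2^LR)^{1/2}$ after $L$ layers.

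For a flow, put $q=h/(\xi^2+h)$. Then $\log R=-\int q\,dt$ and $\log\Phi'=\int(q-2q^2)\,dt$. Since $q-2q^2\le\frac12-q$, we have $\Phi'\le e^{T/2}R$.

Suppose $\sup|e_1|\le\varepsilon\le1/10$, so that $|\Phi(\xi)-\xi+1/\xi|\le\varepsilon\xi$ for $\xi\ge1$. With $b=3\varepsilon\le0.3$,
$$\frac{\Phi(1+b)-\Phi(1)}b\ge\frac{2+b}{1+b}-\frac{2+b}3\ge1 .$$
So $\Phi'\ge1$ somewhere in $[1,1+b]$. Throughout that interval, $R\le2b+\varepsilon=7\varepsilon$. It follows that $7\varepsilon2^L\ge1$ for layers, and $7\varepsilon e^{T/2}\ge1$ for flows. This proves both lower bounds in Theorem 4.2. Proposition 3.1 completes part 1. $\square$

## Appendix D. An exponentially accurate network

We prove the upper bound in Theorem 4.2(2). Let $n=L-1$ and $\psi(v)=(3v+v^3)/4$. Powers of maps denote iterates. The layer with $\eta=1$ and $\beta_\ell=3(16/9)^\ell$ acts on $v_\ell=(3/4)^\ell/\xi_\ell$ by $v_{\ell+1}=\psi(v_\ell)$. After layers $0,\dots,n-1$, therefore,
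$$\xi_n=(3/4)^n/\psi^n(1/\xi_0).$$

**Step 1: a candidate for the last layer.** Let $\mathbb H$ be the open right half-plane, and let $\mathbb D_+=\mathbb H\cap\{|v|<1\}$. The map $j(v)=1/v-v$ sends $\mathbb D_+$ conformally onto $\mathbb H$. Its inverse is $\omega(z)=(\sqrt{z^2+4}-z)/2$.

The critical values of $\psi$ are $\pm i/2$. So $\psi^{-1}$ has a branch $\chi$ on $\mathbb H$ that is positive on $(0,\infty)$. Since $\psi(i\mathbb R)\subset i\mathbb R$, we have $\chi(\mathbb H)\subset\mathbb H$. Both $\omega$ and $\chi$ extend continuously to $\overline{\mathbb H}$. There $\omega$ never vanishes, and $\chi$ vanishes only at $0$. Thus
$$\Theta(z)=j\big(\chi^n(\omega((4/3)^nz))\big)$$
is holomorphic on $\mathbb H$ and continuous on $\overline{\mathbb H}$. It satisfies $\Theta(z)\sim z$ at infinity. It is analytic at $0$, with $\Theta(0)=0$ and $\Theta'(0)=c_n:=(8/9)^n$.

**Step 2: $\Theta$ has the form (1).** We have $\psi(\mathbb D_+)\subset\mathbb D_+$, because $|\psi(v)|<1$ there and $\operatorname{Re}\psi(a+ib)=a(3+a^2-3b^2)/4$.

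Let $z$ be imaginary, and put $v=\chi^n(\omega((4/3)^nz))\in\overline{\mathbb H}$. Then $\psi^n(v)\in\partial\mathbb D_+$, so $v\notin\mathbb D_+$. Consequently
$$\operatorname{Re}\Theta(z)=(|v|^{-2}-1)\operatorname{Re}v\le0 .$$
The function $H(z)=\Theta(z)/z^2-c_n/z$ is bounded and continuous on $\overline{\mathbb H}$, and the last display gives $\operatorname{Re}H(it)\ge0$. For $\xi>0$, Poisson's formula yields
$$\frac{\Theta(\xi)}\xi=c_n+\frac1\pi\int_{\mathbb R}\frac{\xi^2}{\xi^2+t^2}\operatorname{Re}H(it)\,dt=\int\frac{\xi^2}{\xi^2+h}\,\alpha(dh)$$
for a positive measure $\alpha$ on $[0,\infty)$. Letting $\xi\to\infty$ shows that $\alpha$ has mass one. So $\Theta$ is a layer with a continuum of heads.

**Step 3: the error.** Put $v=\psi^n(1/\xi_0)\in(0,1]$ and $\tilde v=\omega(1/v)$. Squaring $1/v=1/\tilde v-\tilde v$ gives $0\le\tilde v^{-2}-v^{-2}\le2$.

In the variable $m=v^{-2}$, the map $\psi$ becomes $m\mapsto16m^3/(3m+1)^2$. This map is convex, fixes $1$, and has slope $3/2$ there. Its inverse is thus a $2/3$-contraction of $[1,\infty)$. Hence $\tilde\lambda=\chi^n(\tilde v)^{-2}$ satisfies
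$$0\le\tilde\lambda-\xi_0^2\le2(2/3)^n .$$
The output is $\Theta(\xi_n)=\tilde\lambda^{1/2}-\tilde\lambda^{-1/2}$. This is an increasing, $1$-Lipschitz function of $\tilde\lambda\ge1$. Therefore $0\le e_1\le3(2/3)^L$.

**Step 4: finitely many heads.** Let $\varepsilon=(2/3)^L/3$. The last layer receives variances $\lambda_n\ge(9/16)^n$. Since $e_1\ge0$, its multiplier satisfies
$$r(\lambda_n)\ge R(\lambda_0)\ge1-1/\lambda_0\ge1-1/\lambda_n .$$
Letting $\lambda_n\to\infty$ gives $\int h\,d\alpha\le1$. Moving all mass outside $[\varepsilon(9/16)^n,1/\varepsilon]$ to $h=0$ thus changes $r(\lambda_n)$ by at most $2\varepsilon$.

Cover the remaining range by $O(L)$ dyadic intervals. On each, the Taylor series of $h\mapsto\lambda/(\lambda+h)$ about the midpoint has ratio at most $1/3$. Its remainder after degree $L+1$ is at most $3^{-L-1}/2$. By Carathéodory's theorem, we can replace $\alpha$ on each interval by a positive measure with $O(L)$ atoms and the same moments of degrees $0,\dots,L+1$. This changes $r$ by at most $3^{-L-1}\le\varepsilon$. The total error is at most $4(2/3)^L$. $\square$

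## Appendix E. One head per layer

We prove Theorem 4.2(3). The idea is to discretize the annealed flow, and then adjust the steps so that $n$ Laurent coefficients of the error vanish. Here $C$ denotes absolute constants, $C_0$ is chosen last, and $\|\cdot\|$ is the supremum norm on $[0,1]$.

We use three classical inequalities for polynomials $\varphi$ of degree less than $n$; see [13].

- Markov: $\|\varphi'\|\le2n^2\|\varphi\|$.
- Nikolskii: $\|\varphi\|\le n\|\varphi\|_{L^2[0,1]}$.
- Bernstein: for $a>1$, $|\varphi|\le a^n\|\varphi\|$ on and inside the ellipse $\{\frac12-\frac14(\zeta+\zeta^{-1}):|\zeta|=a\}$.

Let $\vartheta$ be a real polynomial of degree less than $n$, with $\|\vartheta\|\le L^{-1/2}$. Set
$$t_\ell=1-\frac\ell L,\qquad h_\ell=t_\ell+\frac1L,\qquad\eta_\ell=\frac{1+\vartheta(t_\ell)}{Lh_\ell}.$$
For $0\le\ell<L$ we have $\eta_\ell\in(0,3/4]$, and layer $\ell$ acts by
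$$\xi_{\ell+1}=\xi_\ell-\frac{1+\vartheta(t_\ell)}L\,\frac{\xi_\ell}{\xi_\ell^2+h_\ell}.\tag{5}$$

**Step 1: expansion for complex inputs.** Let $\rho=1+1/n$. Take complex $\xi_0$ with $|\xi_0|\ge\rho$, and put $w=\xi_0-1/\xi_0$. The distance from $w$ to $I=[-2i,2i]$ is at least $\rho+1/\rho-2\ge1/(2n^2)$.

For $w\notin I$ and $t\in[0,1]$, define
$$Q=w\sqrt{1+4t/w^2},\qquad Y(t,w)=(w+Q)/2 .$$
Then $Y(1,w)=\xi_0$, $Y(0,w)=w$ and $Y+t/Y=Q$. Also $\partial_tY=1/Q$ and $\partial_wY=Y/Q$. We have $|Y/Q|\ge1/2$ and $|Q|\ge\operatorname{dist}(w,I)$. Wherever this distance exceeds $1/(4n^2)$, the following are all at most $n^C$ in modulus: $1/Q$, $1/Y$, their first derivatives, and the first two derivatives of $Y$.

Start from $w_0=w$. Suppose $\xi_\ell=Y(t_\ell,w_\ell)$ with $|w_\ell-w|\le1/(8n^2)$. Taylor expansion of (5) gives
$$\xi_{\ell+1}=Y(t_{\ell+1},w_\ell)-\frac{\vartheta(t_\ell)}{LQ(t_\ell,w_\ell)}+O(n^CL^{-2}).$$
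Inverting $Y(t_{\ell+1},\cdot)$ near $w_\ell$, we get $\xi_{\ell+1}=Y(t_{\ell+1},w_{\ell+1})$ with
$$w_{\ell+1}=w_\ell-\frac{\vartheta(t_\ell)}{LY(t_\ell,w_\ell)}+O(n^CL^{-2}).$$
Thus $|w_\ell-w|\le n^CL^{-1/2}$, which closes the induction when $C_0$ is large. Summing, and using Markov's inequality for the Riemann sum, we obtain
$$\xi_L-w=-\int_0^1\frac{\vartheta(t)}{Y(t,w)}\,dt+F_\vartheta(w),\qquad|F_\vartheta|\le\frac{n^C}L.\tag{6}$$
The remainder $F_\vartheta$ is holomorphic, odd and real on the real axis. Near infinity it therefore equals $\sum_{k\ge0}f_kw^{-2k-1}$, with real $f_k$ depending continuously on $\vartheta$.

**Step 2: inverting the linear term.** With the Catalan numbers $\mathsf C_k$, we have $1/Y=\sum_k\mathsf C_k(-t)^kw^{-2k-1}$. Let $\mathcal T\vartheta$ be the unique polynomial of degree less than $n$ such that
$$\int_0^1t^k\,\mathcal T\vartheta\,dt=(-1)^kf_k/\mathsf C_k\qquad(0\le k<n).$$
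For $\varphi=\sum_{k<n}\varphi_kt^k$, put $\tilde\varphi(t)=\sum_{k<n}\varphi_k(4t)^k/\mathsf C_k$. The residue theorem gives
$$\int_0^1\varphi\,\mathcal T\vartheta\,dt=\frac1{2\pi i}\oint_{|\xi_0|=\rho}F_\vartheta(w)\,\tilde\varphi(-w^2/4)\,dw .$$
The identity $4^k/\mathsf C_k=(k+1)(2k+1)\int_0^1(1-u^2)^kdu$ shows that
$$\tilde\varphi(t)=\int_0^1\big[(t\partial_t+1)(2t\partial_t+1)\varphi\big]\big((1-u^2)t\big)\,du .$$
On the contour, $-w^2/4$ lies on the Bernstein ellipse with $a=\rho^2$. Its interior is convex and contains $0$. Since $\rho^{2n}\le e^2$, the Markov and Bernstein inequalities give $|\tilde\varphi(-w^2/4)|\le n^C\|\varphi\|$. Take $\varphi=\mathcal T\vartheta$ and apply Nikolskii's inequality. This gives $\|\mathcal T\vartheta\|\le n^C/L\le L^{-1/2}$.

**Step 3: a fixed point.** Brouwer's theorem provides $\vartheta=\mathcal T\vartheta$. For this choice, (6) gives $\xi_L-w=O(\xi_0^{-2n-1})$ at infinity. Also $|\xi_L-w|\le1$ for $|\xi_0|\ge\rho$. By the maximum principle,
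$$|\xi_L-w|\le(\rho/|\xi_0|)^{2n+1}.$$
For real $\xi_0\ge\rho$, it follows that $|e_1|=|\xi_L-w|/\xi_0\le e^3\xi_0^{-2n-2}$. For $1\le\xi_0<\rho$ the same bound is trivial, because $|e_1|\le1$ and $\rho^{2n+2}\le e^3$. Finally, $\xi_0^2=1+s$. $\square$

## Appendix F. Stability at Gaussian laws and finite context

### F.1 A uniform Lipschitz estimate

**Lemma F.1.** *Let $\beta>0$, let $f$ be any Gaussian law on $\mathbb R^d$, and let $\mu$ have finite first moment. Then*
$$\int|X_\beta[\mu]|\,d\mu\le C_d\beta^{-1/2},\qquad\int|X_\beta[\mu]-X_\beta[f]|\,d\mu\le C_dW_1(\mu,f).$$

*Proof.* By scaling, take $\beta=1$. Put
$$k(z)=e^{-|z|^2/2},\qquad u=k*\mu,\qquad U=k*f,\qquad\nu=\mu/u,\qquad\delta=W_1(\mu,f).$$

*Step 1: an integrated kernel bound.* On each cube $\mathcal Q$ of the unit grid, $u\ge e^{-d/2}\mu(\mathcal Q)$. Hence $\nu(\mathcal Q)\le e^{d/2}$. It follows that $\sup_y\int|x-y|k(x-y)\,\nu(dx)\le C_d$, which proves the first estimate.

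More generally, let $\nu'$ give each grid cube mass at most $C_d$. Let $K$ be a kernel with $|\nabla_yK(x,y)|\le C(1+|x-y|^2)k(x-y)$. Integrating $\nabla_yK$ along the segments of an optimal coupling, and using Fubini's theorem, gives
$$\int\Big|\int K(x,y)\,(\mu-f)(dy)\Big|\,\nu'(dx)\le C_d\delta.\tag{7}$$
In particular, $\int|u-U|\,d\nu\le C_d\delta$.

Write $V=X_1[f]$ and $A=|V|$. Both are $1$-Lipschitz. We have
$$X_1[\mu](x)-V(x)=\frac1{u(x)}\int(y-x)k(x-y)\,(\mu-f)(dy)-V(x)\frac{u(x)-U(x)}{u(x)} .$$
By (7), it remains to prove $\int_{\{A>A_0\}}A|u-U|\,d\nu\le C_d\delta$, for some constant $A_0=A_0(d)\ge8\sqrt d$. From now on, $A(x)>A_0$.

*Step 2: the Gaussian has little mass near $x$.* Let $\mathcal B_x$ be the closed ball about $x$ of radius $A(x)/8$, and let $2\mathcal B_x$ be its double. The law $k(x-y)f(dy)/U(x)$ is Gaussian, with mean $x+V(x)$ and covariance at most $I$. It therefore gives $2\mathcal B_x$ mass at most
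$$\mathbb P(|Z|\ge3A/4)\le2^{d/2}e^{-A^2/8},\qquad Z\sim\mathcal N(0,I).$$
On $2\mathcal B_x$ we have $k(x-\cdot)\ge e^{-A^2/32}$. So, if $A_0$ is large,
$$f(2\mathcal B_x)\le\frac{U(x)}{2A(x)}.\tag{8}$$

*Step 3: distant keys.* Choose a smooth $\zeta:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1/16]$ and $0$ on $[1/8,\infty)$. Define
$$n_\mu(x)=\int k(x-y)\,\zeta\big(|x-y|/A(x)\big)\,\mu(dy),$$
and define $n_f$ likewise. Where $\zeta\ne1$, we have $A\le16|x-y|$. So the kernel $Ak(1-\zeta)$ satisfies the hypothesis of (7). It thus suffices to bound $\int A|n_\mu-n_f|\,d\nu$ over $\{A>A_0\}$. We will use $n_\mu\le\min\{u,\mu(\mathcal B_x)\}$, and $An_f\le U/2$, which follows from (8).

*Step 4: nearby keys.* We divide $\{A>A_0\}$ into three sets.

(a) Suppose $A\mu(\mathcal B_x)<U$ and $u<U/2$. Then $A|n_\mu-n_f|\le U\le2|u-U|$. This set contributes at most $C_d\delta$.

(b) Suppose $A\mu(\mathcal B_x)<U$ and $u\ge U/2$. The grid cube $\mathcal Q$ containing $x$ lies in $\mathcal B_x$, so $u(x)\ge A(x)\mu(\mathcal Q)/2$. The restriction of $A\nu$ to this set therefore gives each cube mass at most $2$. Apply (7) to that measure, with $K=k\zeta$.

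(c) Let $S$ be the remaining set, on which $A\mu(\mathcal B_x)\ge U$. There
$$A|n_\mu-n_f|\le Au+U/2\le2Au+|u-U| ,$$
so we need only show $\int_SA\,d\mu\le C_d\delta$. For $x\in S$, (8) gives $f(2\mathcal B_x)\le\mu(\mathcal B_x)/2$. Hence an optimal coupling $\Pi$ of $\mu$ and $f$ moves at least half the mass of $\mathcal B_x$ by at least $A(x)/8$. Consequently
$$\int_{\mathcal B_x}A\,d\mu\le\frac98A(x)\mu(\mathcal B_x)\le18\int_{\mathcal B_x\times\mathbb R^d}|y-y'|\,d\Pi .$$
By Besicovitch's covering theorem, each bounded part of $S$ is covered by countably many of these balls, with overlap at most $C_d$. Summing over the balls and exhausting $S$ completes the proof. $\square$

### F.2 Proof of Theorem 5.1

Let $\Gamma=I+\Sigma_0$, $f_0=\mathcal N(0,\Gamma)$ and $W=W_1(\mu_0,f_0)$. At each depth, let $f$ be the infinite-context law. Let $\bar z_i=R(\Gamma)\tilde x_i$ be the infinite-context trajectory of token $i$, and put $\Delta=N^{-1}\sum_i|z_i-\bar z_i|$.

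The infinite-context maps are $1$-Lipschitz, so $W_1(\mu,f)\le\Delta+W$. By Lemma F.1, a layer increases $\Delta$ by at most $C_d(\Delta+W)$. For a flow, $\dot\Delta\le(C_d+1)(\Delta+W)$. With $K_d=C_d+1$, we obtain
$$\Delta+W\le e^{K_dL}W,\qquad\text{respectively}\qquad\Delta+W\le e^{K_dT}W.\tag{9}$$
This bound is deterministic and holds for all parameter choices simultaneously.

By [14, Theorem 1], a Gaussian sample satisfies $\mathbb EW\le CN^{-1/(d+2)}$. Put $\gamma=1/(3d+6)$ and $\kappa_d=\gamma/K_d$. The event
$$\Omega_N=\Big\{W\le N^{-2\gamma},\ \max_i|\tilde x_i|\le C\sqrt{\log N}\Big\}$$
has probability $1-O(N^{-\gamma})$. On it, (9) gives $\Delta+W\le N^{-\gamma}$ up to depth $\kappa_d\log N$.

*Part 1.* For $|z|\le1$, the numerator and denominator of $m_\mu(z)$ are integrals of uniformly bounded, uniformly Lipschitz functions. The denominator is bounded below uniformly over centered Gaussians with covariance at most $\Gamma$. So on $\Omega_N$,
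$$m_{\mu_{\rm end}}(z)-m_{P_0}(z)=e_2(\Sigma_0)z+O(N^{-\gamma}),\qquad|z|\le1 .$$
The infimum in Theorem 4.1(1) is nonincreasing in $L$. That theorem therefore gives $\|e_2(\Sigma_0)\|\ge c/L$ for all $L\ge1$ and all networks. With probability tending to one, $N^{-1}\sum_{|\tilde x_i|\le1}\tilde x_i\tilde x_i^\top\succeq cI$. Restricting the sum in $\mathcal R_N$ to these tokens gives $\mathcal R_N\ge c/L^2$. The argument for flows is the same.

*Part 2.* Take $L=\lfloor\kappa_d\log N\rfloor$ or $T=\kappa_d\log N$. On $\Omega_N$,
$$\frac1N\sum_i|z_i-m_{P_0}(\tilde x_i)|\le N^{-\gamma}+C\sqrt{\log N}\,\sup_s|e_1(s)| .$$
By Proposition 3.1 and Theorem 4.2(2), $\sup_s|e_1(s)|\le CN^{-\kappa_d\log(3/2)}$ in both cases.

After time $T$, Lemma F.1 bounds the average remaining path length of the annealed flow by $\int_T^\infty C_de^{-t/2}dt=2C_dN^{-\kappa_d/2}$. In particular, its limit as $t\to\infty$ exists.

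By convex-hull invariance, each individual error is at most $2\max_i|\tilde x_i|$. On $\Omega_N$, passing to squared errors therefore costs a factor $C\sqrt{\log N}$. By Cauchy–Schwarz, the complement of $\Omega_N$ contributes $O(N^{-\gamma/2}\log N)$. Any $\gamma_d<\min\{\gamma/2,\ \kappa_d\log(3/2)\}$ gives the claim. $\square$
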